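\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]

\newcommand{\Real}{\mathbb{R}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}

\title{Look-Ahead Mixed Precision: A Short Proof of the Closed-Form Selection Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Look-ahead mixed precision (LAMP) decides which components of an intermediate result to recompute by solving a sparse selection problem.
Budzinskiy et al.\ showed that this problem has closed-form solutions for transformer nonlinearities: thresholding is optimal for softmax in the $\ell_1$ sense, and greedy selection is within one index of optimal for RMS layer normalization.
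We give a simpler, self-contained proof.
The greedy guarantee becomes a termwise comparison of two sums, which needs neither the exact formula for the objective nor an exchange of index sets, and which holds without the original optimality and sparsity hypotheses.
We also reduce the accompanying counterexamples for componentwise softmax to an inspection of diagonal entries.
\end{abstract}


\section{Introduction}
A transformer alternates matrix products with nonlinear functions.
When a product is accumulated in low precision, the next nonlinearity amplifies some of its rounding errors and damps others.
It is therefore natural to spend high precision only on the components whose errors are amplified.

The LAMP framework of Budzinskiy et al.\ \cite{lamp} turns this idea into an optimization problem: delete as few columns of a sensitivity matrix as possible so that its norm meets a threshold.
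The main theoretical result of \cite{lamp} is that no combinatorial search is needed for the elementary transformer nonlinearities.
It is stated there as Propositions~3.1--3.3.
Two of these evaluate a matrix norm, while Proposition~3.2, on greedy selection, carries the combinatorial content.
We reprove all three under the same numbers and compare the proofs in Subsection~\ref{sec:contributions}.

\subsection{Sensitivity analysis}
The LAMP objectives are masked versions of classical condition numbers \cite{gohberg}.
El Arar et al.\ \cite{elarar} used condition numbers to assign accumulation precisions in front of activation functions, and the conditioning of layer normalization and softmax is studied in \cite{stability}.

The norm computations below have direct precedents.
The row-sum expression \eqref{eq:rows} occurs for softmax in \cite[Appendix~B]{lamp} and for $\ell_1$ normalization in the follow-up \cite[Proposition~1]{lampattention}.
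The column sums of the softmax Jacobian underlie the known Lipschitz bound for softmax; see, e.g., \cite{nair}.
For the greedy guarantee and the counterexamples, the only earlier proofs we know are those of \cite{lamp}.

\subsection{Contributions and limitations}
\label{sec:contributions}

\textbf{Greedy selection by termwise comparison:}
The proof in \cite{lamp} first derives a two-branch formula for the objective, using an argument by contradiction to identify the branch.
It then restricts the support size so that both competitors lie in the same branch.
Finally, it compares the greedy support with an auxiliary set, formed by exchanging one selected index for a minimizing pair of others.
We instead list the \emph{unselected} indices in increasing order and inspect a single row of the matrix.
The result is one chain of inequalities, \eqref{eq:chain}, which does not use Proposition~\ref{prop:rms}.
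One elementary observation is common to both proofs: the smallest unselected weight can be offset against the second smallest.

\medskip\noindent
\textbf{Fewer hypotheses:}
Our comparison applies to every selection.
The original one is stated for an optimal selection of at most $n-3$ indices.

\medskip\noindent
\textbf{Counterexamples without exact values:}
Appendix~B of \cite{lamp} defeats greedy rules for componentwise softmax by evaluating the objective exactly, in one case at a finely tuned parameter.
We obtain the same statements by noting that a diagonal entry above the threshold forces its index to be selected.

\medskip\noindent
\textbf{Scope:}
The original proofs are already elementary, and the simplification lies mainly in the two combinatorial arguments above.
The two norm formulas are still row and column sums, now read off from one identity.
We do not revisit the rounding error model or the experiments of \cite{lamp}.


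\section{Look-ahead evaluation of compositions}

\subsection{The selection problem}
We recall the definitions from \cite{lamp}.
For a function $f$ with Jacobian $\mathbf{J}_f(\y)$ at $\y \in \Real^n$, put
\[
    \mathbf{K} = \mathbf{J}_f(\y) \diag(\y), \qquad \mathbf{M} = \diag(f(\y))^{-1} \mathbf{K}.
\]
A vector $\q \in \{0,1\}^n$ marks the components of $\y$ to be recomputed.
We write $\Omega$ for its support, $\|\q\|_0 = |\Omega|$ for its size, and $S = \{ j : q_j = 0 \}$ for the unselected indices.
The componentwise and $\ell_1$-based objectives are
\[
    \kappa_c(\q) = \big\| \mathbf{M} (\mathbf{I} - \diag(\q)) \big\|_{\infty,\infty}, \qquad
    \kappa_1(\q) = \frac{\| \mathbf{K} (\mathbf{I} - \diag(\q)) \|_{1,1}}{\|f(\y)\|_1}.
\]
Here $\|\cdot\|_{\infty,\infty}$ is the largest absolute row sum, $\|\cdot\|_{1,1}$ is the largest absolute column sum, and the factor $\mathbf{I} - \diag(\q)$ keeps the columns in $S$.
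Given $\tau \geq 0$ and $\kappa \in \{\kappa_c, \kappa_1\}$, we call $\q$ \emph{feasible} if $\kappa(\q) \leq \tau$.
The \emph{LAMP problem} asks for a feasible $\q$ of least size.
Note that $\kappa(\One) = 0$.

\subsection{Logarithmic derivatives}
The entries of $\mathbf{M}$ are most easily found from
\begin{equation}
\label{eq:logder}
    M_{ij} = y_j \, \frac{\partial}{\partial y_j} \log |f_i(\y)|.
\end{equation}
For both RMS layer normalization and softmax, this produces the numbers $\delta_{ij} - w_j$ for a probability vector $\w$.
Since $0 \leq w_j \leq 1$, they satisfy
\begin{equation}
\label{eq:abs}
    |\delta_{ij} - w_j| = w_j + \delta_{ij} (1 - 2 w_j).
\end{equation}


\section{Application to transformer nonlinearities}

\subsection{Activation functions}
If $f$ acts entrywise, then $\mathbf{M}$ is diagonal and $\kappa_c(\q) = \max_{j \in S} |M_{jj}|$ for $\q \neq \One$.
The solution selects exactly the indices with $|M_{jj}| > \tau$, as in \cite{lamp, elarar}.

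\subsection{Layer normalization}
Let $n \geq 2$ and $\y \neq \mathbf{0}$, and let $f(\y) = \sqrt{n}\, \y / \|\y\|_2$ be RMS layer normalization \cite{rms}.
Up to a constant, $\log|f_i| = \log|y_i| - \log\|\y\|_2$, so \eqref{eq:logder} gives\footnote{If $\y$ has zero entries, $\mathbf{M}$ is defined by continuity through this formula. This convention and the assumption $n \geq 2$ are implicit in \cite{lamp}. For $n = 1$ we have $\mathbf{M} = 0$, and there is nothing to select.}
\[
    M_{ij} = \delta_{ij} - w_j, \qquad w_j = y_j^2 / \|\y\|_2^2.
\]
Summing \eqref{eq:abs} over $j \in S$, we find that $\kappa_c(\q)$ is the largest of the row sums
\begin{equation}
\label{eq:rows}
    r_i(\q) = \sum_{j \in S} w_j + (1 - q_i)(1 - 2 w_i), \qquad 1 \leq i \leq n.
\end{equation}

\begin{proposition}
\label{prop:rms}
For RMS layer normalization and every binary $\q \neq \One$,
\[
    \kappa_c(\q) =
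    \begin{cases}
        2 \big( 1 - \min_{j \in S} w_j \big) - \sum_{i \in \Omega} w_i, & |S| \geq 2, \\[2pt]
        \max \{ w_j, 1 - w_j \}, & S = \{ j \}.
    \end{cases}
\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:rms}.
\end{proof}

The next statement is the core of the result.
It says that any selection can be replaced by a greedy one at the price of at most one index.

\begin{proposition}
\label{prop:greedy}
Let $y_1^2 \geq \cdots \geq y_n^2$ and let $\q \in \{0,1\}^n$ be arbitrary.
Let $\q' \in \{0,1\}^n$ have support $\{1, \ldots, t\}$, where $t = \min\{ \|\q\|_0 + q_n,\, n \}$.
Then, for RMS layer normalization,
\[
    \kappa_c(\q') \leq \kappa_c(\q).
\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:greedy}.
\end{proof}

If $\q$ solves the LAMP problem and $\|\q\|_0 \leq n-3$, then $\q'$ is feasible and has size $\|\q\|_0 + q_n$.
This is exactly \cite[Proposition~3.2]{lamp}.
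More generally, for every $\tau \geq 0$ the smallest feasible greedy selection is within one index of the optimum.

The extra index can be necessary.
For $\y = (2,2,2,1)$ and $\tau = 17/13$, the selection $(0,0,0,1)$ has $\kappa_c = 17/13$, whereas the greedy selection $(1,0,0,0)$ has $\kappa_c = 20/13$.

\subsection{Softmax}
Now let $f$ be softmax and $\z = f(\y)$, so that $\log z_i = y_i - \log \sum_l e^{y_l}$.
By \eqref{eq:logder},
\begin{equation}
\label{eq:softmax}
    M_{ij} = (\delta_{ij} - z_j) y_j, \qquad K_{ij} = z_i (\delta_{ij} - z_j) y_j.
\end{equation}

\begin{proposition}
\label{prop:softmax}
For softmax and every binary $\q \neq \One$,
\[
    \kappa_1(\q) = 2 \max_{j \in S} z_j (1 - z_j) |y_j|.
\]
\end{proposition}
\begin{proof}
Given in Appendix~\ref{app:softmax}.
\end{proof}

Hence the $\ell_1$-based problem is solved by selecting exactly the indices with $2 z_j (1 - z_j) |y_j| > \tau$.
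The failure of greedy rules for the componentwise problem is the subject of Appendix~\ref{app:counter}.


\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:rms}}
\label{app:rms}
If $|S| \geq 2$, the least weight in $S$ is at most $1/2$, so its row maximizes \eqref{eq:rows}; substitute $\sum_{j \in S} w_j = 1 - \sum_{i \in \Omega} w_i$.
If $S = \{j\}$, then \eqref{eq:rows} equals $1 - w_j$ in row $j$ and $w_j$ in the other rows. \qed

\subsection{Proof of Proposition~\ref{prop:greedy}}
\label{app:greedy}
We may assume $t < n$, since $\kappa_c(\One) = 0$.
List the zeros of $\q$ as $j_1 < \cdots < j_k$, and put $m = n - 1 - t = k - 1 - q_n \geq 0$.
Then
\begin{equation}
\label{eq:chain}
    \kappa_c(\q')
    \;\leq\; 1 - w_n + \sum_{l=1}^{m} w_{t+l}
    \;\leq\; 1 - w_n + \sum_{l=1}^{m} w_{j_l}
    \;\leq\; 1 - w_{j_k} + \sum_{l=1}^{k-1} w_{j_l}
    \;=\; r_{j_k}(\q) \;\leq\; \kappa_c(\q).
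\end{equation}
The first inequality holds because the last term of \eqref{eq:rows} is at most $1 - 2w_n$, as $w_n \leq \min\{w_i, 1/2\}$.
The second holds termwise, because $j_l \leq n - k + l \leq t + l$.
The third is an equality if $q_n = 0$, since then $j_k = n$; if $q_n = 1$, its slack is $w_n + (w_{j_{k-1}} - w_{j_k}) \geq 0$. \qed

\subsection{Proof of Proposition~\ref{prop:softmax}}
\label{app:softmax}
We have $\|\z\|_1 = 1$.
By \eqref{eq:softmax} and \eqref{eq:abs}, the $j$th absolute column sum of $\mathbf{K}$ is
\[
    |y_j| \sum_{i} z_i \big( z_j + \delta_{ij} (1 - 2 z_j) \big) = 2 z_j (1 - z_j) |y_j|.
\]
Take the maximum over $j \in S$. \qed


\section{Greedy rules for componentwise softmax: Counterexamples}
\label{app:counter}
Three scores for greedy selection are considered in \cite{lamp}: the probabilities $z_j$ and the quantities
\[
    u_j = z_j |y_j|, \qquad v_j = (1 - 2 z_j) |y_j|.
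\]
The following statement combines Propositions~B.1 and~B.2 of that paper.
The first vector in the proof belongs to the family used there, while the second replaces its tuned construction.

\begin{proposition}
Let $n_0, s \geq 1$ be integers and $n = 2 n_0 + s$.
For each of the scores $\z$, $\mathbf{u}$, $\mathbf{v}$, there are $\y \in \Real^n$ and $\tau > 0$ for which the componentwise LAMP problem for softmax has optimal size $n_0$, yet selecting the $n_0 + s$ highest scores is infeasible.
One instance serves for both $\z$ and $\mathbf{u}$.
\end{proposition}

\begin{proof}
By \eqref{eq:softmax} and $\sum_j |\delta_{ij} - z_j| \leq 2$, every $\q \neq \One$ satisfies
\[
    \max_{j \in S} \, (1 - z_j) |y_j| \;\leq\; \kappa_c(\q) \;\leq\; 2 \max_{j \in S} |y_j|.
\]
Suppose that
\begin{equation}
\label{eq:forced}
    (1 - z_j) |y_j| > \tau \quad \text{for } j \leq n_0, \qquad 2 |y_j| \leq \tau \quad \text{for } j > n_0.
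\end{equation}
Then a selection is feasible exactly when it contains $\{1, \ldots, n_0\}$.
It thus suffices to arrange \eqref{eq:forced} so that the greedy rule misses index $1$.

For $\z$ and $\mathbf{u}$, take $\tau = 2$, with $y_j = -4$ for $j \leq n_0$ and $y_j = -1$ for $j > n_0$.
Condition \eqref{eq:forced} holds because $z_j < 1/2$ for $j \leq n_0$.
Since $e^{-4} < 4 e^{-4} < e^{-1}$, both rules select the last $n_0 + s$ indices.

For $\mathbf{v}$, take $\tau = 2\varepsilon$, with $y_1 = \log n$, $y_j = -1$ for $1 < j \leq n_0$, and $y_j = -\varepsilon$ for $j > n_0$.
For $j \leq n_0$, the numbers $(1 - z_j)|y_j|$ have positive limits as $\varepsilon \to 0$, so \eqref{eq:forced} holds for small $\varepsilon > 0$.
Since $e^{y_1} = n > \sum_{j > 1} e^{y_j}$, we have $z_1 > 1/2$.
Hence $v_1$ is the only negative score, and index $1$ is ranked last.
\end{proof}

\end{document}
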